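\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Hardness Threshold for Travelling Salesman Problem
with Vertex Requisitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bf Abstract:} We consider the Travelling Salesman Problem with
Vertex Requisitions on $n$ vertices, where $t$ positions of the tour admit three
vertices and every other position admits at most two. For $t=0$ the problem is
known to be solvable in $O(n)$ time on almost all feasible systems of
requisitions, whatever the arc weights are. We show that this phenomenon ends
near $t=\sqrt n$. Linear time still suffices on almost all feasible systems if
$t\le 2\sqrt{n\ln n}$. If $n^{1/2+\beta}\le t\le n^{1-\beta}$ for a fixed
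$\beta>0$, then on almost all feasible systems the problem with worst-case
symmetric weights in $\{1,2\}$ has no polynomial-time algorithm, unless
${\rm NP}\subseteq{\rm P/poly}$. Without any complexity assumption, if
$\sqrt n\,(\ln n)^{800/\beta}\le t\le n^{1-\beta}$, then for almost all feasible
systems the polytope of feasible tours has no linear extended formulation of
polynomial size.

\section{INTRODUCTION}

\noindent The {\sc Travelling Salesman Problem} asks for a Hamiltonian circuit of
least weight in a complete digraph on $n$ vertices. In the {\sc TSP with Vertex
Requisitions} (TSPVR) of A.I.~Serdyukov~\cite{S85}, the vertex at position $i$ of
the circuit has to be taken from a prescribed set $X^i$. In scheduling terms,
$X^i$ lists the operations allowed at the $i$-th place of a production cycle, and
the weights are setup times.

The case $|X^i|\le2$ is strongly NP-hard, and yet almost all of its feasible
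instances are solvable in quadratic time~\cite{S78}. A.V.~Eremeev and
Yu.V.~Kovalenko~\cite{EK} lowered this bound to $O(n)$ and gave a mixed integer
model that almost always has $O(\ln n)$ Boolean variables. Here ``almost all''
refers to the requisitions only, and the weights may be chosen by an adversary.
The published results of this kind that we know of do not go beyond requisitions
of size two.

Linear time cannot be improved, but one may hope to enlarge the class of systems.
In this paper we ask how many requisitions of size three can be admitted. The
answer is about $\sqrt n$. With $t\le2\sqrt{n\ln n}$ of them, almost all feasible
systems are still solved in linear time. With $t=n^\alpha$ of them, for any fixed
$\alpha\in(1/2,1)$, almost every feasible system is hard: {\sc Max-Cut} reduces
to it, non-uniformly, by a choice of the weights alone. For compact linear
programming formulations we locate the threshold up to a power of $\ln n$.

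The main difficulty is the conditioning on feasibility, an event of exponentially
small probability. Results on matchings in unconditioned random bipartite graphs
with mixed degrees, such as~\cite{DR}, therefore do not apply. We first count the
feasible systems by means of parking functions, which were used for acyclic
automata in~\cite{Priez}. Log-concavity for matroid bases~\cite{BH} turns the
count into the size of the part of the system that survives the removal of forced
positions. At precisely this size, fixing one more random choice leaves the
distribution almost unchanged, so many choices can be fixed independently.
Finally, the order of the positions links such choices into a large clique minor.
Random structure with adversarial weights was studied for stable sets
in~\cite{BFP}, and the use of minors for polyhedral lower bounds
follows~\cite{AT,AFHMS}.

Section~\ref{s:form} states the results. Section~\ref{s:core} introduces the core
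and the kernel of a system, and Section~\ref{s:alg} gives the algorithm. The size
of the core is found in Section~\ref{s:size}. Sections~\ref{s:force}
and~\ref{s:cont} construct the hard substructure, and Section~\ref{s:hard}
derives the lower bounds from it. Concluding remarks follow. Two counting lemmas
are proved in the appendix.

\section{PROBLEM FORMULATION AND MAIN RESULTS}\label{s:form}

\noindent Let $X$ be a set of $n$ vertices with non-negative arc weights
$\rho(v,w)$. A {\em system} is a sequence $R=(X^1,\dots,X^n)$ of nonempty subsets
of $X$. Its {\em feasible solutions} are the bijections $f:\{1,\dots,n\}\to X$
with $f(i)\in X^i$ for all $i$. They form a set $F$, and $R$ is {\em feasible} if
$F\ne\emptyset$. The problem is to minimize
$\rho(f)=\sum_{i=1}^n\rho(f(i),f(i+1))$ over $F$, positions being taken
modulo~$n$.

Let $\chi_{n,t}$ be the set of feasible systems in which exactly $t$ requisitions
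have size three and the others have size one or two. The class studied
in~\cite{S78,EK} is $\chi_{n,0}$. {\em Almost all} means a fraction tending to
one as $n\to\infty$. Throughout the paper $\beta\in(0,1/2)$ is fixed, implied
constants may depend on $\beta$, and
\[
t=t(n)\le n^{1-\beta},\qquad K=t^2/n,\qquad \eps=t/n .
\]
Arithmetic operations on weights have unit cost.

\begin{theorem}\label{t:easy}
Let $0\le t\le n^{1-\beta}$. There is a bound
$Z_0=n^{1/4+o(1)}e^{(1/6+o(1))K}$ such that almost all systems in $\chi_{n,t}$
have at most $Z_0$ feasible solutions and are solved, for all weights, in time
$O(n+Z_0)$. In particular, the time is $O(n)$ if $t\le2\sqrt{n\ln n}$.
\end{theorem}

Call a position $i$ {\em clean} if $X^i$ and $X^{i+1}$ are disjoint two-element
sets and there is no $i'\ne i$ such that one of $X^{i'},X^{i'+1}$ meets $X^i$ and
the other meets $X^{i+1}$. A feasible tour can then use an arc between $X^i$ and
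$X^{i+1}$ only in passing from position $i$ to position $i+1$.

\begin{definition}\label{d:univ}
A system is $r$-universal if there are a graph $Q$ on $\{1,\dots,g\}$, $g\le n$,
with a clique minor of order $r$, and a map $\sigma:F\to\{0,1\}^g$, such that:

{\rm(i)} $\sigma(F)$ contains at least half of $\{0,1\}^g$;

{\rm(ii)} every edge of $Q$, written as $jl$ in a suitable order, has its own
clean position $i$, with $X^i=\{v_0,v_1\}$ and $X^{i+1}=\{w_0,w_1\}$, such that
$f(i)=v_{\sigma_j(f)}$ and $f(i+1)=w_{\sigma_l(f)}$ for all $f\in F$.
\end{definition}

\begin{theorem}\label{t:hard}
Let $\sqrt n\ln^2n\le t\le n^{1-\beta}$ and $r=\lfloor K^{\beta/800}\rfloor$.
Then almost all systems in $\chi_{n,t}$ are $r$-universal.
\end{theorem}

\begin{corollary}\label{c:np}
Let $n^{1/2+\beta}\le t\le n^{1-\beta}$ and let $r$ be as in
Theorem~\ref{t:hard}. Suppose that for every large $n$ there is an $r$-universal
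system in $\chi_{n,t}$ on which a given polynomial-time algorithm solves TSPVR
for all symmetric weights in $\{1,2\}$. Then ${\rm NP}\subseteq{\rm P/poly}$. In
particular, this follows if the algorithm does so on a fraction of $\chi_{n,t}$
that is bounded away from zero.
\end{corollary}

Such weights satisfy the triangle inequality. For the second consequence, let
$P(R)$ be the convex hull of the arc incidence vectors of the feasible tours. A
{\em model} of $R$ consists of linear equations and inequalities in real and
Boolean variables, together with an affine map under which the image of the
solution set has convex hull $P(R)$. Thus the weights enter only the objective
function. A model without Boolean variables is a linear extended formulation.

\begin{corollary}\label{c:mip}
Let $t$ and $r$ be as in Theorem~\ref{t:hard}. For almost all $R\in\chi_{n,t}$,
every model of $R$ with $k$ Boolean variables and $S$ inequalities satisfies
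\[
2^k(S+1)\ge 1.5^r/(n+1).
\]
\end{corollary}

If also $t\ge\sqrt n\,(\ln n)^{800/\beta}$, then $r\ge\lfloor\ln^2n\rfloor$, so
every model of polynomial size has $\Omega(r)$ Boolean variables. In contrast,
for $t=O(\sqrt{n\ln n})$ Theorem~\ref{t:easy} shows that $P(R)$ almost always has
polynomially many vertices, and hence a linear extended formulation of polynomial
size.

\section{CORE AND KERNEL OF A SYSTEM}\label{s:core}

\noindent An {\em ordered system} is a list of $t$ ordered triples followed by
$n-t$ ordered pairs of vertices, with repetitions allowed. The entries of the
tuples are called {\em slots}. The system defines a bipartite multigraph between
requisitions and vertices, with one edge for each slot. Let $Z$ be the number of
its perfect matchings. Let $N_t$ be the number of feasible ordered systems, that
is, those with $Z>0$, and let $\mu$ be the uniform distribution on them. Counting
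the pairs of a system and a perfect matching gives
\begin{equation}\label{e:phi}
\Ex Z=1/\varphi_t,\qquad\mbox{where}\quad
\varphi_t=\frac{N_t}{n!\,3^t\,2^{n-t}\,n^{n+t}} .
\end{equation}
To obtain a system of requisitions, we place the tuples at the $n$ positions in
an independent uniformly random order and read each tuple as a set. From now on
probabilities refer to this experiment, and ``whp'' means with probability
$1-o(1)$.

\begin{lemma}\label{l:transfer}
A property that holds whp holds for almost all systems in $\chi_{n,t}$. Moreover,
whp every vertex has degree at most $\ln n$.
\end{lemma}

The proof is given in the appendix.

Let $b$ be the number of triples in which no slot is used by all perfect
matchings.

\begin{lemma}\label{l:lc}
We have $\varphi_{t-1}/\varphi_t=1+\Ex b/(2t)$, and this ratio is nondecreasing
in $t$.
\end{lemma}

{\bf Proof.} A slot can be deleted without losing feasibility unless all perfect
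matchings use it. So $b$ triples have three deletable slots and the others have
two. Counting the feasible systems with a marked deletable slot in the last
triple, we get $N_t(2+\Ex b/t)=3nN_{t-1}$, which is the identity.

If $B_j$ is the number of bases of a matroid of rank $n$ with exactly $j$
elements in a fixed set, then the sequence $j!\,(n-j)!\,B_j$ is log-concave
\cite[Theorems~2.10 and~3.10, Example~2.3]{BH}. Apply this to the transversal
matroid whose ground set consists of $\nu$ copies of every ordered pair and
triple, with the triples as the fixed set. As $\nu\to\infty$, we have
$j!\,(n-j)!\,B_j/\nu^n\to N_j$. Hence $N_j$ and $\varphi_j$ are log-concave.
Q.E.D.

\medskip
As in Algorithm~1 of~\cite{EK}, we repeatedly delete a vertex of degree one
together with its requisition. What remains of a feasible system is its
{\em core}. It has some number $s\ge1$ of vertices, all of degree at least two,
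and $s$ requisitions, which keep all their slots. Let $m$ be the number of
triples in the core, and let $h$ be the sum of those vertex degrees in the core
that exceed three. All perfect matchings agree outside the core, so $b\le m$.

To extend a given core to a system, we choose one slot in each of the other $n-s$
requisitions and match these slots bijectively to the outside vertices. Each
remaining slot is an arc from the vertex matched to its requisition to an
arbitrary vertex. The system has the given core exactly when these arcs form an
acyclic digraph, and the matching is then unique. Let $A(s,m)$ be the probability
of acyclicity when the heads of the arcs are independent and uniform. Here $t-m$
outside vertices have two arcs and the others have one, so $A(s,m)$ is
nondecreasing in $m$.

It follows that each feasible core on $s$ numbered vertices, $m$ numbered triples
and $s-m$ numbered pairs occurs, up to order-preserving renumbering, with
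probability $W(s,m)/\varphi_t$, where
\begin{equation}\label{e:W}
W(s,m)=\binom tm\binom{n-t}{s-m}\frac{A(s,m)}{s!\,3^m\,2^{s-m}\,n^{s+m}} .
\end{equation}
Put
\[
\Lambda(x)=\int_0^x(1-\sqrt y)^2dy=x-\tfrac43x^{3/2}+\tfrac12x^2,\qquad
\psi(y)=y\ln y-y+1 .
\]
Note that $\Lambda$ is increasing and $\Lambda(1)=1/6$.

\begin{lemma}\label{l:count}
{\rm(a)} $\varphi_t\ge n^{-1/4}\exp\big(-K/6-O(1+\sqrt K+Kn^{-\beta/3})\big)$.

{\rm(b)} Let $t\ge1$. Given $s$ and $m$, put $x=s/t$ and $m_*=\frac23x^{3/2}K$,
and let $I_{s,m}$ indicate that the core has these parameters. Then
\[
\varphi_t\,\Ex\big[e^hI_{s,m}\big]\le
\exp\Big(-K\max\{\tfrac16,\Lambda(x)\}-m_*\psi(m/m_*)
+O\big((1+x^2)K\sqrt\eps+1\big)\Big).
\]
\end{lemma}

This lemma is also proved in the appendix.

The {\em kernel} $H$ is the following multigraph. Its {\em left nodes} are the
triples of the core, and its {\em right nodes} are the vertices of degree at
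least three in the core. Its edges are the paths of the core that join nodes and
have no node in their interior. The components of the core without nodes are
cycles, and $q$ denotes their number. If $H$ has $n_d$ right nodes of degree $d$
and $L$ edges, then $\sum_d(d-2)n_d=m$, whence
\begin{equation}\label{e:L}
m-h\le n_3\le m,\qquad 3m-h\le L\le3m .
\end{equation}

Given a perfect matching, direct its edges from vertices to requisitions, and all
other edges the opposite way. Each edge of $H$ then becomes a directed path. Call
an orientation of $H$ {\em valid} if every left node has exactly one incoming
half-edge and every right node has exactly one outgoing half-edge. The perfect
matchings correspond bijectively to the valid orientations of $H$ combined with
directions of the $q$ cycles. We call $H$ {\em feasible} if it has a valid
orientation.

\section{SOLUTION METHOD}\label{s:alg}

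\noindent The following algorithm extends the method of~\cite{EK} from cycles to
kernels. A requisition $\{v\}$ is read as the pair $(v,v)$. The edges of $H$, its
left nodes and the $q$ cycles are called {\em units}. Each unit has at most three
states, and the vertex at any position of the core is determined by the state of
one unit.

\medskip
{\bf\textit{Algorithm 1. Solving TSPVR}}

{\bf Step~1.} Find the core, the kernel and the cycles.

{\bf Step~2.} In one pass over the positions, tabulate the contribution to $\rho$
of every state of a unit and of every pair of states of two units.

{\bf Step~3.} Enumerate the valid orientations of $H$ by backtracking, using a
flow computation to discard partial orientations that do not extend. Combine each
of them with all directions of the cycles and evaluate $\rho$ from the tables.

{\bf Step~4.} Output the best solution.

\medskip
There are at most $4m+q$ units, so the running time is
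$O(n)+Z\,(m+q)^{O(1)}$.

\medskip
{\bf Proof of Theorem~\ref{t:easy}.} By~(\ref{e:phi}), Lemma~\ref{l:count}(a) and
Markov's inequality, whp $Z\le n^{1/4+o(1)}e^{(1/6+o(1))K}$. Then
$q\le\log_2Z=O(K+\ln n)$.

If $t=0$, then $m=0$. Otherwise note that
$\max\{\frac16,\Lambda(x)\}=\Omega(1+x^2)$, that $m_*\le(1+x^2)K$, and that
$\psi(y)\ge\theta y-e^\theta+1$ for every $\theta$. So the bound in
Lemma~\ref{l:count}(b) is $O(e^{-\theta m})$ for a small constant $\theta>0$.
Summing over at most $n^2$ pairs $(s,m)$, we get $m=O(K+\ln n)$ whp. The factor
$(m+q)^{O(1)}$ is thus absorbed in $Z_0$, and Lemma~\ref{l:transfer} applies.
Finally, $K\le4\ln n$ gives $Z_0\le n^{11/12+o(1)}$. Q.E.D.

\section{SIZE OF THE CORE}\label{s:size}

\noindent In Sections~\ref{s:size}--\ref{s:cont} we assume that
$\sqrt n\ln^2n\le t\le n^{1-\beta}$. Then $\ln^4n\le K\le n$ and
$\eps\le K^{-\beta}$. Put $\eta=K^{-\beta/20}$. The pair $(s,H)$ is called
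{\em typical} if
\[
|s/t-1|\le\eta,\qquad |m/K-2/3|\le\eta,\qquad h\le\eta K .
\]

\begin{lemma}\label{l:typ}
The pair $(s,H)$ is typical with probability $1-O(\eta)$.
\end{lemma}

Lemma~\ref{l:count}(b) has the same leading term for all $x\le1$, so it does not
exclude small cores. They are excluded by Lemma~\ref{l:lc}.

\medskip
{\bf Proof.} Part (a) of Lemma~\ref{l:count}, and part (b) summed over $s$ and
$m$, give
\begin{equation}\label{e:lnphi}
\ln\varphi_t=-K/6+O(K^{1-\beta/3}).
\end{equation}
Let $\delta=\eta^2$. We have $\Lambda(x)-1/6=\Omega(\delta^3x^2)$ for
$x\ge1+\delta$. We also have $m_*\psi(m/m_*)=\Omega(\delta^2K)$ if $x\le2$ and
$|m-m_*|\ge\delta K$. Since $\delta^3K=K^{1-3\beta/10}$ dominates both the error
in~(\ref{e:lnphi}) and $\ln n$, Lemma~\ref{l:count}(b) shows that with
probability $1-O(n^{-2})$
\begin{equation}\label{e:upper}
x\le1+\delta,\qquad|m-m_*|\le\delta K,\qquad h\le\delta K .
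\end{equation}
In this case $m\le(2/3+O(\delta))K$.

Now take $k=\lfloor\delta t\rfloor$. By Lemma~\ref{l:lc},
Lemma~\ref{l:count}(a) for $t-k$, and~(\ref{e:lnphi}),
\[
\frac{k\,\Ex b}{2t}\ \ge\ \ln\frac{\varphi_{t-k}}{\varphi_t}\ \ge\
\frac{t^2-(t-k)^2}{6n}-O(K^{1-\beta/3}).
\]
Therefore $\Ex m\ge\Ex b\ge(2/3-O(\delta))K$. By the upper bound on $m$ and
Markov's inequality, $m<(2/3-\eta/2)K$ has probability $O(\delta/\eta)=O(\eta)$.
Outside this event, (\ref{e:upper}) implies $x\ge1-\eta$. Q.E.D.

\section{FORCING EDGES OF THE KERNEL}\label{s:force}

\noindent Number the left nodes and their half-edges as in the ordered system.
Number at random the right nodes of each degree and the half-edges at each right
node. A kernel of a given {\em type} $(m,n_3,n_4,\dots)$ is then one of the
$(2L-1)!!$ pairings of $2L$ numbered half-edges.

Every edge joining two right nodes, including a loop, passes through at least one
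pair. Set aside the first pair on each such edge, and call all other pairs of the
core {\em free}. If there are $a$ such edges, the number of free pairs is
$z=s-m-a$. Each edge of $H$ can carry any number $j\ge0$ of free pairs, and $j$
determines its length.

Let us count the numbered cores with kernel $H$. Distributing free pairs over the
edges has generating function $(1-y)^{-L}$. There are $(j!)^22^j/(2j)$ cycles on
$j$ given pairs and $j$ given vertices, so the cycles contribute
$\exp(\sum_jy^j/(2j))=(1-y)^{-1/2}$. Naming the vertices and the pairs, and
ordering the slots of each pair, contributes $s!\,(s-m)!\,2^{s-m}$. Each core has
$\prod_dn_d!\,(d!)^{n_d}$ numberings. By~(\ref{e:W}), for feasible $H$ the
probability of $(s,H)$ is
\begin{equation}\label{e:mu}
\mu(s,H)=\frac{\binom tm\,(n-t)_{s-m}\,A(s,m)}
{\varphi_t\,3^m\,n^{s+m}\prod_dn_d!\,(d!)^{n_d}}\binom{z+L-1/2}{z},
\end{equation}
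where $(y)_j$ is the falling factorial.

\begin{lemma}\label{l:force}
Let $g=\lfloor\eta^{-1/4}\rfloor$. In the random kernel, choose a uniformly
random sequence of $g$ distinct edges and direct each of them at random. Then whp
these directions extend to a valid orientation.
\end{lemma}

{\bf Proof.} We define a step that fixes one direction and simplifies the kernel,
and show that it almost preserves $\mu$.

{\it The step.} Choose a uniformly random edge and direct it at random. Then
apply the following rules as long as possible. If a directed edge enters a left
node, direct the other edges of this node away from it. If a directed edge leaves
a right node, direct the other edges of this node towards it. A right node that
is entered, or a left node that is left, in this way is a {\em leaf}, and the
propagation stops there.

Let $B=\lfloor\eta^{-2/3}\rfloor$. The step is {\em regular} if the nodes reached
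are distinct and of degree three, there are at most $2B$ of them, and no
undirected edge has both ends at leaves. In a regular step a binary tree grows
from each end of the chosen edge. At the head it has, say, $i$ inner left nodes
and $i+1$ right leaves. At the tail it has $j$ inner right nodes and $j+1$ left
leaves. So $k=i+j+1$ nodes of each side are reached, and we call $k$ the
{\em size} of the step.

After a regular step, delete the directed edges and the inner nodes, merge the
two remaining edges at each leaf into one, and renumber everything at random.
This gives a kernel $H'$. Every valid orientation of $H'$, together with the
directions just chosen, is a valid orientation of $H$, because each leaf gains
one incoming and one outgoing half-edge. Let $\Phi(H,H')$ be the probability that
the step applied to $H$ is regular and gives $H'$.

Fix a typical $(s,H')$ with $H'$ feasible, and fix $k\le B$. Consider the type
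that has $k$ more left nodes and $k$ more right nodes of degree three than $H'$.

{\it The step on a uniform pairing.} Let $H$ be a uniformly random pairing of
this type, exposed as the step proceeds. By~(\ref{e:L}), each exposure reaches a
new node of degree three on a prescribed side with probability at least
$1/2-O(\eta)$. The number of possible pairs of trees is the Catalan number $C_k$.
Two free half-edges of leaves are paired with probability $O(k^2/K)=O(k\eta)$.
Hence the step is regular of size $k$ with probability at least
\begin{equation}\label{e:cat}
(1-O(\eta))^k\,C_k4^{-k}.
\end{equation}
Given the trees, the rest of $H$ is a pairing on the unreached nodes in which the
leaves subdivide $k+1$ distinct edges. The number of ways to subdivide does not
depend on the pairing. So the result of a regular step of size $k$ is uniform
among the kernels of the type of $H'$.

{\it Comparison of weights.} Put $w(s,H)=(2L-1)!!\,\mu(s,H)$. Let $H$ be of the
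above type, with $\Phi(H,H')>0$. Then $H$ is feasible, so~(\ref{e:mu}) applies to
both $H$ and $H'$. Passing from $H'$ to $H$ increases $m$ and $n_3$ by $k$,
increases $L$ by $3k$, and changes $z$ by $O(k)$. Throughout this range
$z=(1+O(\eta))t$. A unit change of $z$ multiplies the last binomial coefficient
in~(\ref{e:mu}) by $1+O(\eps)$, and a unit increase of $L$ multiplies it by
$(1+O(\eta))t/L$. The factor $A(s,m)$ does not decrease. Thus each of the $k$
increments of $m$ multiplies $w$ by at least $1-O(\eta)$ times
\[
\frac tm\cdot\frac1n\cdot\frac1{3n}\cdot\frac1{6m}\cdot
\Big(\frac tL\Big)^3(2L)^3=\Big(\frac{2K}{3m}\Big)^2=1+O(\eta).
\]
The last equality is where the constant $2/3$ of Lemma~\ref{l:typ} is needed. We
conclude that $w(s,H)\ge(1-O(\eta))^k\,w(s,H')$.

Combine this with~(\ref{e:cat}) and the uniformity of the result, and sum over
$k$. Since $\sum_{k\ge1}C_k4^{-k}=1$ and $\sum_{k>B}C_k4^{-k}=O(B^{-1/2})$, we
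obtain
\[
\sum_H\mu(s,H)\Phi(H,H')\ge\mu(s,H')\sum_{k=1}^B(1-O(\eta))^kC_k4^{-k}
\ge(1-O(\eta^{1/3}))\,\mu(s,H').
\]

{\it Iteration.} The measure $\mu\Phi$ on the left has total mass at most one.
So the last inequality and Lemma~\ref{l:typ} give
$\|\mu\Phi-\mu\|_1=O(\eta^{1/3})$. As $\Phi$ does not increase the
$\ell_1$-norm, $\|\mu\Phi^g-\mu\|_1=O(g\eta^{1/3})=o(1)$. Hence whp $g$
successive steps are all regular and end in a feasible kernel.

A typical kernel has more than $K$ edges, and these steps delete or create only
$O(gB)$ edges. So the edges chosen in the steps can be coupled to coincide with a
uniform sequence of $g$ distinct original edges, with failure probability
$O(g^2B/K)=o(1)$. A valid orientation of the last kernel lifts to a valid
orientation of the first one, in which these edges have the chosen directions.
Q.E.D.

\section{CONTACTS BETWEEN EDGES OF THE KERNEL}\label{s:cont}

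\noindent So far the order of the positions has played no role. Call a position
{\em active} if it holds a free pair lying on an edge of $H$. Adapting a term
of~\cite{EK}, we call two consecutive positions $i,i+1$ a {\em contact} if both
are active while $i-1$ and $i+2$ are not. The {\em contact graph} $\Gamma$ is the
multigraph whose vertices are the edges of $H$, each contact joining the two
edges that carry its pairs.

Condition on a typical $(s,H)$, so that $L=(2+o(1))K$. By the count leading
to~(\ref{e:mu}), the numbers of free pairs on the edges and on the cycles are
distributed as the outcome of $z$ draws from a P\'olya urn. The urn has initial
weight $1$ for each edge and total initial weight $1/2$ for the cycles. The
cycles receive $z/(2L+1)$ pairs on average, so whp there are $(1+o(1))t$ active
positions. Given their number, they form a uniformly random set, and by
Chebyshev's inequality the number of contacts is $M=(1+o(1))K$ whp.

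Given the active positions, the edges of $H$ found at them are distributed as
successive draws from the urn with $L$ colours and one initial ball of each
colour. These draws are exchangeable. Thus $\Gamma$ is obtained by making $2M$
draws and joining them in consecutive pairs. In particular, given $(s,H)$, the
law of $\Gamma$ is invariant under all permutations of the edges of $H$.

Graphs grown by such an urn were studied in~\cite{Pittel}, and large minors of
sparse random graphs in~\cite{FKO,Kriv}. We need a minor that occupies few
vertices.

\begin{lemma}\label{l:minor}
For fixed $\gamma\in(0,1/2)$, whp some set of at most $K^\gamma$ vertices of
$\Gamma$ spans a clique minor of order $r=\lfloor K^{\gamma/10}\rfloor$.
\end{lemma}

{\bf Proof.} Expose the first $\lfloor0.4L\rfloor$ edges. Their degree sequence
is a uniformly random composition into $L$ non-negative parts, and given the
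degrees they form a configuration multigraph. Such a composition is a sequence of
independent geometric variables with mean $0.8+o(1)$, conditioned on an event of
probability $\Omega(L^{-1/2})$. So whp the maximum degree is $O(\ln K)$, the sum
of squared degrees is $O(L)$, and the degree distribution tends to that of a
geometric variable $D$ with mean $0.8$. We have $\mathbf P(D=1)>0$ and
$\Ex D(D-2)=0.48>0$. Under these conditions there is whp a component with
$\Omega(L)$ vertices \cite[Theorem~2.3]{JL}.

Let $\ell=\lceil K^{\gamma/2}\rceil$. From a rooted spanning tree of this
component, repeatedly cut off a minimal rooted subtree with at least $\ell$
vertices. Each has $O(\ell\ln K)$ vertices. After trimming them we have
$N=\Omega(K/(\ell\ln K))$ disjoint connected {\em pieces} of $\ell$ vertices
each.

At least $K/10$ edges are still unexposed. Whatever the previous draws are, a
draw gives any prescribed vertex with probability at least
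$1/(L+2M)\ge1/(5K)$. So the remaining edges dominate $\lfloor K/10\rfloor$
independent trials, each of which joins any prescribed two pieces with
probability $\ell^2/(25K^2)$. Keeping a Poisson number of trials with mean
$K/20$, we see that the graph on the pieces whp contains a binomial random graph
$G(N,p)$ with $p=\Theta(\ell^2/K)$.

Reserve $r$ pieces. Split the others as evenly as possible into
$r^2\lceil\ln K\rceil$ groups, and allot $\lceil\ln K\rceil$ groups to each two
reserved pieces. A group with its two reserved pieces spans a binomial random
graph of order at most $K$ and expected degree
$\Omega(\ell/(r^2\ln^2K))\ge K^{\gamma/4}$. Such a graph whp has diameter
$O(1/\gamma)$~\cite{Bol}. Since $p=o(1)$, with probability at least $0.9$ the two
reserved pieces are joined by a path of that length passing through the group.
These events are independent for different groups. So with probability
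$1-O(r^2/K)$ we obtain internally disjoint short paths between all reserved
pieces. The resulting minor uses $O(r^2\ell/\gamma)\le K^\gamma$ vertices. Q.E.D.

\medskip
{\bf Proof of Theorem~\ref{t:hard}.} First we check that whp every contact
$i,i+1$ has $i$ clean. Fix an ordered system with $s\le2t$ and all degrees at
most $\ln n$, and place its tuples at random. A free pair on an edge of $H$ has
two distinct entries. There are $O(t\ln n)$ choices of two intersecting pairs of
the core, and each two are neighbours with probability $O(1/n)$. The second
condition of cleanness can fail for $O(t^2\ln^2n)$ choices of two pairs of the
core and two requisitions meeting them. Each choice requires two distinct
adjacencies, which have probability $O(n^{-2})$. The total is
$O(\eps\ln n)=o(1)$.

Apply Lemma~\ref{l:minor} with $\gamma=\beta/80$. Then
$\lfloor K^\gamma\rfloor$ is the number $g$ of Lemma~\ref{l:force}, and
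$r=\lfloor K^{\beta/800}\rfloor$. Whp there are sequences of $g$ distinct
vertices of $\Gamma$ that span a clique minor of order $r$. Choose one of them
uniformly at random. By the invariance of $\Gamma$, given $(s,H)$ and the
existence of such a sequence, it is a uniformly random sequence of $g$ distinct
edges of $H$. By Lemma~\ref{l:force} and Markov's inequality, whp at least half
of the $2^g$ ways to direct these edges extend to valid orientations.

Let $Q$ be the simple graph formed by the contacts that this minor uses. Omitting
the vertices that it does not use preserves the fraction one half. Each vertex
$j$ of $Q$ is an edge of $H$ that carries a pair belonging to a contact. The
direction of this edge and the vertex chosen from any free pair on it determine
each other. Let $\sigma_j(f)$ be this direction in the solution $f$. Then both
conditions of Definition~\ref{d:univ} hold, and Lemma~\ref{l:transfer} completes
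the proof. Q.E.D.

\section{HARDNESS AND MIXED INTEGER LINEAR PROGRAMMING MODELS}\label{s:hard}

\noindent Let $R$ be $r$-universal, with $r\ge2$. As in Lautemann's
argument~\cite{Laut}, there are $g+1$ {\em masks} $\omega\in\{0,1\}^g$ such that
the sets $\sigma(F)\oplus\omega$ cover $\{0,1\}^g$. Indeed, $g+1$ random masks
miss a given point with probability at most $2^{-g-1}$.

\medskip
{\bf Proof of Corollary~\ref{c:np}.} {\sc Max-Cut} is NP-hard on graphs of
maximum degree three~\cite{Yan}. Let $G$ be such a graph. Since $r=n^{\Omega(1)}$,
we can take $n$ polynomial in the order of $G$ so that $G$ has at most $r$
vertices. The advice consists of the system from the hypothesis, the data of
Definition~\ref{d:univ}(ii), the clique minor and the masks.

In the branch set assigned to a vertex of $G$, take a minimal tree joining the at
most three points where its edges are attached. This gives a subdivision of $G$
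in $Q$. On the path representing an edge of $G$, impose the constraint
$y_j\ne y_l$ on one edge $jl$ and the constraint $y_j=y_l$ on all other edges.
Let $c(y)$ be the number of constraints violated by $y\in\{0,1\}^g$. Then
$\min_yc(y)$ is the least number of edges of $G$ left uncut.

Fix a mask $\omega$. For each constrained edge $jl$, in the notation of
Definition~\ref{d:univ}, give weight $2$ to both arcs between $v_\alpha$ and
$w_{\alpha'}$ whenever $(\alpha\oplus\omega_j,\alpha'\oplus\omega_l)$ violates
the constraint. Give weight $1$ to all other arcs. The positions involved are
clean, so
\[
\rho(f)=n+c(\sigma(f)\oplus\omega)\qquad\mbox{for all }f\in F .
\]
The least of the $g+1$ optima is therefore $n+\min_yc(y)$. The last assertion of
the corollary follows from Theorem~\ref{t:hard}. Q.E.D.

\medskip
{\bf Proof of Corollary~\ref{c:mip}.} By Theorem~\ref{t:hard} we may assume that
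$R$ is $r$-universal. Fix a mask $\omega$ and write $y=\sigma(f)\oplus\omega$.
For an edge $jl$ of $Q$, the four arc variables at its position indicate the four
values of $(y_j,y_l)$. For all edges inside the branch sets, set to zero the
variables that indicate $y_j\ne y_l$. This defines a face of $P(R)$.

At each vertex of this face $y$ is constant on every branch set, and so defines a
vector $\xi\in\{0,1\}^r$. Every entry of $\xi\xi^T$ is an arc variable or a sum
of two arc variables, read off an edge between branch sets. Hence the face maps
linearly into the correlation polytope
${\rm CORR}(r)={\rm conv}\{\xi\xi^T:\xi\in\{0,1\}^r\}$. By the choice of the
masks, every vertex of ${\rm CORR}(r)$ is obtained from some mask.

Fixing a mask and the Boolean variables of the model, we thus represent
${\rm CORR}(r)$ as the convex hull of at most $(g+1)2^k$ polytopes, each an
affine image of a polyhedron with $S$ inequalities. By Balas's disjunctive
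construction~\cite{Balas}, ${\rm CORR}(r)$ is then an affine image of a
polyhedron with at most $(g+1)2^k(S+1)$ inequalities. Any such polyhedron has at
least $1.5^r$ facets \cite[Theorem~1]{KW}. Q.E.D.

\section{CONCLUSION}

\noindent For $t=\lfloor n^\alpha\rfloor$ with fixed $\alpha<1$, the complexity
of TSPVR on almost all feasible systems changes at $\alpha=1/2$. Up to and
including this value the problem is solvable in linear time. Above it, there is
no polynomial-time algorithm for all weights unless
${\rm NP}\subseteq{\rm P/poly}$, and there is no linear extended formulation of
polynomial size.

Our proofs do not cover $t=n^{1-o(1)}$, and the reduction is non-uniform. We made
no attempt to optimize the exponent $\beta/800$. It remains open to find the true
size of the smallest extended formulation, which in the range of
Theorem~\ref{t:hard} lies between $2^{K^{\Omega(1)}}/(n+1)$ and
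$e^{(1/6+o(1))K}$.

\section*{APPENDIX}

{\bf Proof of Lemma~\ref{l:transfer}.} Condition on all tuples but one. Let $D$
be the set of vertices missed by some matching that covers the other $n-1$
tuples. The remaining tuple is uniform among those that meet $D$. At least
$|D|n^2$ triples meet $D$, and at most $6|D|n$ of them have a repetition. At
least $|D|n$ pairs meet $D$, and $|D|$ of them have a repetition. So the
conditional probability of a repetition is at most $6/n$ for a triple and at most
$1/n$ for a pair.

Put $V=0$ if some triple has a repetition, and otherwise put $V=2^j$, where $j$
is the number of pairs with a repetition. Weighting our experiment by $V$ gives
the uniform distribution on $\chi_{n,t}$. We have
$\Ex V\ge(1-6/n)^t=\Omega(1)$ and $\Ex V^2\le(1+3/n)^n=O(1)$. The first assertion
follows by the Cauchy--Schwarz inequality.

If a vertex has degree above $k$, then some $k$ slots containing it can be
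deleted together without losing feasibility. Given that the system is feasible
without $k$ specified slots, their entries are independent and uniform. So such a
vertex exists with probability at most $n\binom{3n}kn^{-k}\le n3^k/k!$, which is
$o(1)$ for $k=\lfloor\ln n\rfloor$. Q.E.D.

\medskip
{\bf Proof of Lemma~\ref{l:count}.} We first rewrite $A(s,m)$. List the vertices
one at a time, starting with the $s$ vertices of the core. After that, list a
vertex all of whose arcs lead to listed vertices, or an arbitrary vertex if there
is none. When a vertex is listed, expose only the arcs that enter it. Then the
ranks of the heads of the arcs in this list are independent and uniform on
$\{1,\dots,n\}$.

For an outside vertex $v$, let $Y_v$ be the largest rank of a head of its arcs.
The digraph is acyclic exactly when no arbitrary choice is needed, that is, when
\begin{equation}\label{e:park}
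\mbox{the $k$-th smallest $Y_v$ is at most $s+k-1$, \ for $k=1,\dots,n-s$.}
\end{equation}
This is the condition for $n-s$ cars to park on $n-1$ places. By Pollak's
argument (see~\cite{Rio}), exactly $s$ of the $n$ cyclic shifts of the values of
any sequence $(Y_v)$ satisfy it.

\medskip
{\it Part} (a). By Lemma~\ref{l:lc}, $\varphi_t$ is nonincreasing, so we may
assume $t\ge\sqrt n$. Let $1\le s\le\sqrt n$. Give each outside vertex a second
arc independently with probability $\theta$, where
\[
\theta(n-s)=t+3\sqrt{t(K+\ln n)},\qquad\mbox{so that}\quad
\theta=\eps\,(1+O(n^{-\beta/3})).
\]
Let $A'$ be the probability of acyclicity in this model. By Chernoff's bound,
fewer than $t$ vertices get a second arc with probability at most
$n^{-3}e^{-3K}$. Hence $A(s,0)\ge A'-n^{-3}e^{-3K}$.

Now the $Y_v$ are independent, and $Y_v=j$ has probability $e^{\lambda(j)}/n$,
where
\[
\lambda(j)=\ln\Big(1+\theta\Big(\frac{2j-1}n-1\Big)\Big).
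\]
Let $(Y'_v)$ be uniform among the sequences satisfying~(\ref{e:park}). By
Jensen's inequality, $A'\ge(s/n)\exp\big(\Ex\sum_v\lambda(Y'_v)\big)$.

We can generate $(Y'_v)$ from a uniform sequence by a random one of its $s$
admissible shifts. Consider the largest deviation, over cyclic intervals, of the
number of terms in an interval from its mean under the uniform law. It is
invariant under shifts, and its expectation is $O(\sqrt n)$ by the
Dvoretzky--Kiefer--Wolfowitz inequality. The function $\lambda$ has total
variation $O(\theta)$ and average $-\theta^2/6+O(\theta^3)$. Summation by parts
gives
\[
\Ex\sum_v\lambda(Y'_v)\ge-n\theta^2/6-O(n\theta^3+\theta\sqrt n).
\]
Therefore
$A(s,0)\ge(s/n)\exp\big(-K/6-O(\sqrt K+Kn^{-\beta/3})\big)$.

There are $(2s)!/2^s$ cores with $m=0$, and all of them are feasible.
By~(\ref{e:W}),
\[
\varphi_t\ge\sum_{1\le s\le\sqrt n}\frac{(n-t)_s}{n^s}\binom{2s}s4^{-s}A(s,0).
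\]
Here $(n-t)_s/n^s\ge e^{-O(\sqrt K)}$ and $\binom{2s}s4^{-s}\ge1/(2\sqrt s)$.
Since $\sum_{s\le\sqrt n}\sqrt s/n=\Omega(n^{-1/4})$, part (a) follows.

\medskip
{\it Part} (b). We first show that for $x\le1$
\begin{equation}\label{e:A}
\ln A(s,m)\le-KJ+O(K\eps+m\eps+1),\qquad\mbox{where}\quad J=\tfrac16-\Lambda(x).
\end{equation}
Let $u=\sqrt x$ and $U(y)=1+x-2\max\{y,u\}$ for $0\le y\le1$. This function is
nonincreasing, with $|U|\le1$ and $U(0)=(1-u)^2$. Direct integration gives
\[
\int_0^1U\,dy=0,\qquad\int_0^1U^2dy=2J,\qquad
\int_0^12yU\,dy=-2J-x(1-u)^2 .
\]
Condition~(\ref{e:park}) implies
\[
\eps\sum_vU(Y_v/n)\ge\eps\sum_{j=s}^{n-1}U(j/n)\ge-\eps sU(0)=-Kx(1-u)^2 .
\]
For a vertex with one arc,
$\ln\Ex e^{\eps U(Y_v/n)}\le\eps^2J+O(\eps^3+\eps/n)$. For each of the $t-m$
vertices with two arcs, this logarithm is at most
$-\eps(2J+x(1-u)^2)+O(\eps^2+\eps/n)$. Markov's inequality for the exponential of
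the sum now gives~(\ref{e:A}). For $x>1$ we use $A(s,m)\le1$.

Next we sum $e^h$ over all cores with parameters $s,m$, feasible or not. They are
the assignments of $2s+m$ slots to $s$ vertices with all degrees at least two, so
the sum is
\[
(2s+m)!\,[y^{2s+m}]\Big(\frac{y^2}2+\frac{y^3}6+\sum_{d\ge4}\frac{(ey)^d}{d!}\Big)^s .
\]
For $0<y\le3$ the expression in parentheses is $(y^2/2)e^{y/3+O(y^2)}$. Take
$y=3m/s$ and use $(2s+m)!\le4^s(s!)^2(2s)^me^{m^2/(2s)}$. The sum is then at most
\[
2^s(s!)^2\Big(\frac{2es^2}{3m}\Big)^me^{O(m^2/s)},
\]
which is also true for $m=0$ if the power is read as $1$. Multiply this
by~(\ref{e:W}), and use $\binom tm\le(et/m)^m$, $s!/(s-m)!\le s^m$ and
\[
\frac{(n-t)_{s-m}}{n^{s-m}}\le
\exp\Big(-\Big(x+\frac{x^2}2\Big)K+\frac{m(t+s)}n+1\Big).
\]
Since $m_*^2=4ts^3/(9n^2)$, we obtain
\[
\varphi_t\Ex[e^hI_{s,m}]\le\Big(\frac{em_*}m\Big)^{2m}A(s,m)
\exp\Big(-\Big(x+\frac{x^2}2\Big)K+O\Big(\frac{m^2}s+\frac{m(t+s)}n+1\Big)\Big).
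\]
The first factor equals $\exp\big(\frac43x^{3/2}K-2m_*\psi(m/m_*)\big)$. Together
with~(\ref{e:A}), this bounds the logarithm of the left side by
\[
-K\max\{\tfrac16,\Lambda(x)\}-2m_*\psi(m/m_*)
+O\Big(\frac{m^2}s+\frac{m(t+s)}n+K\eps+1\Big).
\]
The first two error terms are always $O(m)$. So if $m/m_*$ exceeds a large
constant, they are absorbed by one copy of $m_*\psi(m/m_*)$. Otherwise they are
$O\big((x^2+x^{3/2}+x^{5/2})K\eps\big)$, which is $O((1+x^2)K\sqrt\eps)$ because
$x\eps\le1$. This proves part~(b). Q.E.D.

\end{document}
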